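# Proximal Parallel Descent Method with Unbounded Delays for Monotone Structured Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—The proximal parallel descent method of Sun and Liu solves a monotone structured variational inequality through two subproblems, both set up at the current iterate. We extend it to any number of blocks whose subproblems are solved inexactly and from outdated iterates. The parameters must satisfy one matrix inequality, which holds automatically in the original method. In finite dimensions, if a primal-dual solution exists, the iterates converge to one, provided that outdated information is eventually replaced and the errors tend to zero. The delays may be unbounded, and no parameter depends on them. With exact subproblems and an error bound, convergence is linear in the number of update rounds, with constants independent of the delays. These results rest on a quadratic term in the step size. Without it, delays $O(\sqrt k)$ are still tolerated, but for every $a\in(1/2,1)$ there is a divergent example with delays $O(k^a)$.

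**Keywords**—structured variational inequalities, asynchronous splitting, unbounded delays, global convergence

## I. Introduction

We study the structured variational inequality with $m$ blocks:

$$\text{Find } u^*\in\Omega \text{ such that } (u-u^*)^\top T(u^*)\ge 0,\quad \forall u\in\Omega, \tag{1}$$

where

$$u=(x_1,\dots,x_m),\qquad T(u)=(f_1(x_1),\dots,f_m(x_m)),$$

$$\Omega=\{u\mid x_i\in\mathcal X_i,\ Au=b\},\qquad A=(A_1,\dots,A_m).$$

Each $\mathcal X_i\subset\mathbb R^{n_i}$ is nonempty, closed and convex, each $f_i:\mathcal X_i\to\mathbb R^{n_i}$ is continuous and monotone, $A_i\in\mathbb R^{r\times n_i}$ and $b\in\mathbb R^r$. No rank condition is imposed.

With a multiplier $\lambda$ and $w=(u,\lambda)$, the primal-dual form of (1) is

$$0\in M(w):=\begin{pmatrix}F(u)-A^\top\lambda\\ Au-b\end{pmatrix}. \tag{2}$$

Here $F=F_1\times\dots\times F_m$, and $F_i$ is the sum of $f_i$ and the normal cone of $\mathcal X_i$. We write $\mathcal W^*$ for the solution set of (2). The primal part of any point of $\mathcal W^*$ solves (1).

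For $m=2$, He [2] solved the two augmented Lagrangian subproblems simultaneously and corrected the result by a descent step; see also [3]. Sun and Liu [1] added positive definite proximal matrices $R_1,R_2$. Given a positive definite penalty matrix $H$, put $N_i=A_i^\top HA_i+R_i$ and $\mu^k=\lambda^k-H(Au^k-b)$. Their predictor $\tilde w^k$ is defined by $\tilde x_i^k\in\mathcal X_i$ and

$$(x_i-\tilde x_i^k)^\top\{f_i(\tilde x_i^k)-A_i^\top\mu^k+N_i(\tilde x_i^k-x_i^k)\}\ge0,\quad\forall x_i\in\mathcal X_i, \tag{3}$$

$$\tilde\lambda^k=\lambda^k-\tau H(A\tilde u^k-b). \tag{4}$$

They then move along $\tilde w^k-w^k$ with a computed step size and a relaxation factor $\gamma$. Their main theorem gives convergence when $\mathcal W^*\neq\emptyset$, $\tau\in(\sqrt2/2,\sqrt2)$ and $\gamma\in(0,2)$. Later work on such schemes covers more blocks, convergence rates and weaker proximal terms [4]–[6]. Like [1], it requires every subproblem to be solved at the current iterate, so the slowest block sets the pace.

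The closest earlier work without this requirement is the asynchronous projective splitting of Combettes and Eckstein [7]; see also [8], [9]. Outdated points on the graphs of the operators still define a half-space containing the solutions, and the iterate is projected onto it. We borrow this idea, which builds on [10]. The convergence theorems in [7]–[9] hold in Hilbert spaces, but they assume a uniform bound on the delays and on the time between two uses of each operator.

Unbounded delays have been handled in other settings. The classical theory of totally asynchronous iterations uses properties such as contraction in a maximum norm [11]. Hannah and Yin [12] treat random coordinate updates of nonexpansive maps, with step sizes tied to the delays or their distribution. Mishchenko, Iutzeler and Malick [13] treat sums of smooth convex functions with a regularizer. Asynchronous bundle methods for convex minimization appear in [14].

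One can always force convergence by waiting for all blocks. We ask instead whether a method that uses the available data, without looking at their age, converges for all monotone problems with $\mathcal W^*\ne\emptyset$. We show that an extension of the method of [1] does. Under the parameter condition (5) below, we prove the following.

- For every $m$, $\tau>0$ and $\gamma\in(0,2)$, the iterates converge if the indices of the iterates used by each block tend to infinity and the subproblem errors tend to zero (Theorem 2). The theorem of [1] is the case of two blocks with no delays and no errors.
- With exact subproblems and an error bound, convergence is linear per round of updates, uniformly over all delay patterns (Theorem 3).
- If our step is replaced by the usual relaxed projection, convergence persists for delays $O(\sqrt k)$, but can fail for delays $O(k^a)$ with any $a>1/2$ (Theorem 4).

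To our knowledge, no earlier result removes the bound on the delays for a projective splitting method for (2).

Section II gives the method and its contractive properties. Section III proves convergence and the rate. Section IV examines the usual projection step, and Section V concludes.

## II. Asynchronous Algorithm and its Contractive Properties

Write $\|z\|_B^2=z^\top Bz$. Choose symmetric positive definite matrices $H$, $N=\operatorname{diag}(N_1,\dots,N_m)$ and $P$ such that

$$N-P-\tfrac14A^\top HA\succ0. \tag{5}$$

Since $A^\top HA\preceq m\operatorname{diag}(A_i^\top HA_i)$, one admissible choice is $N_i=\max\{1,m/4\}A_i^\top HA_i+R_i$ and $P=\frac12\operatorname{diag}(R_i)$, with arbitrary $R_i\succ0$.

**Asynchronous Proximal Parallel Descent Method**

**Step 0.** Choose $\tau>0$, $\gamma\in(0,2)$ and $w^0$. Put $G=\operatorname{diag}(N,(\tau H)^{-1})$ and $k=0$.

**Step 1.** Put $\mu^k=\lambda^k-H(Au^k-b)$. For each block $i$, take the available pair $(\tilde x_i^k,\xi_i^k)$. It was computed from an iterate with index $d=d_i(k)\in\{0,\dots,k\}$, with an error $e_i^k$, and satisfies

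$$\xi_i^k\in F_i(\tilde x_i^k),\qquad \xi_i^k-A_i^\top\mu^{d}+N_i(\tilde x_i^k-x_i^{d})=e_i^k. \tag{6}$$

**Step 2.** Compute

$$v^k=\begin{pmatrix}N^{-1}(\xi^k-A^\top\mu^k)\\ \tau H(A\tilde u^k-b)\end{pmatrix}, \tag{7}$$

$$\varphi_k=(u^k-\tilde u^k)^\top(\xi^k-A^\top\lambda^k)+\|Au^k-b\|_H^2-\|u^k-\tilde u^k\|_P^2. \tag{8}$$

**Step 3.** Set

$$w^{k+1}=w^k-\alpha_kv^k,\qquad \alpha_k=\begin{cases}\gamma\varphi_k/\|v^k\|_G^2,&\varphi_k>0,\\0,&\varphi_k\le0.\end{cases} \tag{9}$$

Increase $k$ by one and return to Step 1.

**Assumptions.**

- (A1) $\mathcal W^*\ne\emptyset$.
- (A2) $d_i(k)\to\infty$ as $k\to\infty$, for each $i$.
- (A3) $e^k\to0$.

Assumption (A2) is the total asynchronism condition of [11]. A pair may be reused for arbitrarily many iterations, and pairs may arrive out of order. Steps 2 and 3 never use $d_i(k)$.

**Remark 1.** Take $m=2$, $d_i(k)=k$, $e^k=0$, $N_i=A_i^\top HA_i+R_i$ and $P=\frac12\operatorname{diag}(R_1,R_2)$. Then (6) is (3), and $v^k=w^k-\tilde w^k$. Expanding the squares gives

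$$\varphi_k=\tfrac12\|u^k-\tilde u^k\|_N^2+\tfrac12\|A_1\tilde x_1^k+A_2x_2^k-b\|_H^2+\tfrac12\|A_1x_1^k+A_2\tilde x_2^k-b\|_H^2,$$

which is formula (13) of [1]. Thus we recover the method of [1]. Its formula (11) is printed with an extra factor $G^{-1}$, but its proofs, from its formula (26) on, concern the update (9).

**Remark 2.** Each $F_i$ is maximal monotone [15, Theorem 3]. Hence (6) has a unique solution for each value of $e_i^k$. Also, $M$ is maximal monotone, so $\mathcal W^*$ is closed and convex. The convergence proofs use no other property of the $F_i$.

To simplify the analysis, replace $u$ by $N^{1/2}u$, $\lambda$ by $(\tau H)^{-1/2}\lambda$, and the constraint residual by $(\tau H)^{1/2}(Au-b)$. This preserves the blocks, condition (5) and the iteration. We may therefore assume

$$N=I,\qquad H=\beta I\ \text{ with }\beta=1/\tau,\qquad G=I.$$

Norms and distances below correspond to the $G$-norm in the original variables. The letters $c,C$ denote positive constants that depend only on the *parameters* $A_1,\dots,A_m,H,N,P,\tau,\gamma$. The results of this section also hold for $P=0$.

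With the resolvent $J_i=(I+F_i)^{-1}$, relation (6) becomes

$$\tilde x_i^k=J_i(x_i^d+A_i^\top\mu^d+e_i^k),\qquad \xi_i^k=(I-J_i)(x_i^d+A_i^\top\mu^d+e_i^k). \tag{10}$$

Both $J_i$ and $I-J_i$ are nonexpansive. Put $\hat w^k=(\tilde u^k,\mu^k)$.

**Lemma 1.** *For every $k$,*

$$v^k\in M(\hat w^k),\qquad \langle v^k,w^k-\hat w^k\rangle=\varphi_k+\|u^k-\tilde u^k\|_P^2. \tag{11}$$

*In particular, $\varphi_k>0$ implies $v^k\ne0$.*

**Proof.** The inclusion follows from (6) and (7). We have $w^k-\hat w^k=(u^k-\tilde u^k,\ \beta(Au^k-b))$ and

$$\xi^k-A^\top\mu^k=\xi^k-A^\top\lambda^k+\beta A^\top(Au^k-b).$$

The inner product in (11) therefore equals

$$\langle\xi^k-A^\top\lambda^k,u^k-\tilde u^k\rangle+\beta\langle Au^k-b,\ A(u^k-\tilde u^k)+A\tilde u^k-b\rangle.$$

The last term is $\beta\|Au^k-b\|^2$, and (8) gives the identity. ∎

For any $w$, let $\hat w(w)$, $E(w)$ and $\varphi(w)$ be the values of $\hat w^k$, $v^k$ and $\varphi_k$ obtained from $w^k=w$ with no delay and no error. Thus $E(w)$ is the usual residual $w-\tilde w$. By (10), the maps $\hat w(\cdot)$ and $E$ are $C$-Lipschitz. On $\mathcal W^*$ we have $\hat w(w)=w$ and $E(w)=0$.

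**Lemma 2.** *For every $w$, we have $E(w)\in M(\hat w(w))$ and*

$$\langle E(w),w-\hat w(w)\rangle\ge\varphi(w)\ge c\|E(w)\|^2. \tag{12}$$

*Moreover, $E(w)=0$ if and only if $w\in\mathcal W^*$.*

**Proof.** Lemma 1 gives the inclusion and the first inequality. Write $E(w)=(p,q)$, with $p=u-\tilde u$ and $q=A\tilde u-b$. Then $Au-b=q+Ap$, so (11) gives

$$\varphi(w)=\|p\|^2+\beta\langle q,q+Ap\rangle-\|p\|_P^2=\beta\|q+\tfrac12Ap\|^2+p^\top\big(I-P-\tfrac\beta4A^\top A\big)p.$$

By (5), this form is positive definite in $(p,q)$. Finally, if $p=0$ and $q=0$, then $\hat w(w)=w$, so $0\in M(w)$. ∎

The next result shows that delays and errors do not affect Fejér monotonicity.

**Theorem 1.** *For every $w^*\in\mathcal W^*$ and every $k$,*

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\sigma_k, \tag{13}$$

*where $\sigma_k=(2-\gamma)\alpha_k\varphi_k+2\alpha_k\|u^k-\tilde u^k\|_P^2\ge0$. Also, $\|w^{k+1}-w^k\|^2\le C\sigma_k$.*

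**Proof.** Monotonicity of $M$ gives $\langle v^k,\hat w^k-w^*\rangle\ge0$. By (11),

$$\langle v^k,w^k-w^*\rangle\ge\varphi_k+\|u^k-\tilde u^k\|_P^2.$$

By (9), $\|w^{k+1}-w^k\|^2=\gamma\alpha_k\varphi_k$. Both claims follow on expanding $\|w^k-\alpha_kv^k-w^*\|^2$. ∎

Under (A1), it follows that $\{w^k\}$ is bounded, $\operatorname{dist}(w^k,\mathcal W^*)$ is nonincreasing, and $\sum_k\sigma_k<\infty$. If one cluster point lies in $\mathcal W^*$, the whole sequence converges to it.

**Lemma 3.** *Let $w^*=(u^*,\lambda^*)\in\mathcal W^*$. Suppose that $w^k$ and all $w^{d_i(k)}$ lie within distance $\rho$ of $w^*$, and that $\|e^k\|\le\rho$. Put $s_k=\max_i\|w^k-w^{d_i(k)}\|+\|e^k\|$. Then*

$$\|\hat w^k-w^*\|+\|\xi^k-A^\top\lambda^*\|+\|v^k\|\le C\rho, \tag{14}$$

$$c\|E(w^k)\|^2\le\varphi_k+C\rho s_k. \tag{15}$$

**Proof.** At the point $x_i^*+A_i^\top\lambda^*$, the maps $J_i$ and $I-J_i$ take the values $x_i^*$ and $A_i^\top\lambda^*$. Hence (10) and nonexpansiveness give (14).

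The pair computed from $w^k$ with no delay or error obeys the same bounds. By (10), it differs from $(\tilde u^k,\xi^k)$ by at most $Cs_k$. For both pairs, the factors $u^k-\tilde u$ and $\xi-A^\top\lambda^k$ in (8) have norm at most $C\rho$. Thus $|\varphi_k-\varphi(w^k)|\le C\rho s_k$, and (12) gives (15). ∎

## III. Global Convergence

With bounded delays, Theorem 1 gives $s_k\to0$, and (15) quickly leads to convergence. With unbounded delays, many short steps can add up to a long displacement, so this argument is unavailable. We use the second term of $\sigma_k$ instead.

We count rounds of updates in the manner of the epochs of [13]. Put $K_0=0$, and let $K_{j+1}$ be the least integer $K>K_j$ such that

$$d_i(k)\ge K_j\quad\text{for all } i \text{ and all } k\ge K.$$

These integers exist by (A2).

**Lemma 4.** *For every function $\kappa:(0,1)\to(0,\infty)$ there are an integer $n\geq1$ and a number $\delta\in(0,1)$, depending only on $\kappa$ and the parameters, with the following property.*

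*Consider a run satisfying (A1) and (A2). Let $w^*$ be the projection of $w^{K_j}$ onto $\mathcal W^*$, and let $\rho=\|w^{K_j}-w^*\|>0$. Suppose that $\|e^k\|\le\delta\rho$ for all $k\ge K_j$, and that*

$$\operatorname{dist}(w,\mathcal W^*)\le\varepsilon\rho+\kappa(\varepsilon)\|E(w)\|\quad\text{whenever }\varepsilon\in(0,1),\ \|w-w^*\|\le\rho. \tag{16}$$

*Then $\operatorname{dist}(w^{K_{j+n}},\mathcal W^*)\le(1-\delta)\rho$.*

**Proof.** Suppose not. Then for each $n\ge2$ there are a problem, a run and an index $j$ that violate the assertion with $\delta=1/n$. Below, $o(1)$ refers to $n\to\infty$.

The iteration is invariant under the substitution $w\mapsto(w-w^*)/\rho$, with $F_i$ replaced by $x\mapsto(F_i(x_i^*+\rho x)-A_i^\top\lambda^*)/\rho$. We may thus assume

$$w^*=0,\qquad\rho=1,\qquad b=0,\qquad0\in F_i(0).$$

We also write $K_l$ for $K_{j+l}$. By Theorem 1,

$$1-\tfrac1n\le\operatorname{dist}(w^k,\mathcal W^*)\le\|w^k\|\le1\quad(K_0\le k\le K_n),\qquad \sum_{k=K_0}^{K_n-1}\sigma_k=o(1). \tag{17}$$

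For $k\ge K_1$, Lemma 3 applies with $\rho=1$. In particular, $\hat w^k$, $\xi^k$ and $v^k$ are bounded by $C$.

*Part 1: the step sizes have a large sum.* Put $t_k=\sum_{p<k}\alpha_p$. For $1\le l\le n-2$, let $k=K_{l+1}$ and $\Delta=t_{K_{l+2}}-t_{K_l}$.

Since $d_i(k)\ge K_l$, we have $s_k\le C\Delta+1/n$. By (9), $\varphi_k\le C\alpha_k\le C\Delta$. By (16) and (17),

$$\|E(w^k)\|\ge\frac{1/2-1/n}{\kappa(1/2)}.$$

Substitution in (15) gives a constant $c_0>0$, independent of $n$ and $l$, such that for large $n$

$$t_{K_{l+2}}-t_{K_l}\ge c_0. \tag{18}$$

Hence the length of $\mathcal T=[t_{K_1},t_{K_n}]$ tends to infinity.

*Part 2: interpolation.* Define a continuous curve on $\mathcal T$ by

$$z(t)=w^k-(t-t_k)v^k,\qquad t_k\le t\le t_{k+1}.$$

Denote its primal part by $z_u=(z_1,\dots,z_m)$ and its multiplier part by $z_\lambda$. In formulas involving $t$, the index $k$ is the one with $t_k\le t<t_{k+1}$. For this index, $\alpha_k>0$ and $\varphi_k>0$.

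The curve is $C$-Lipschitz, lies in the unit ball, and passes through every $w^k$ with $K_1\le k\le K_n$. By Theorem 1 and (17), $\|z(t)-w^k\|=o(1)$ uniformly on $\mathcal T$. Since $P\succ0$, (17) also gives

$$\int_{\mathcal T}\big(\varphi_k+\|u^k-\tilde u^k\|^2\big)\,dt=o(1). \tag{19}$$

Let $\mathcal I\subset\mathcal T$ be an interval of fixed length $\ell$. The following estimates may depend on $\ell$, but are uniform in the position of $\mathcal I$. By (8),

$$\beta\|Au^k\|^2\le\varphi_k+C\|u^k-\tilde u^k\|.$$

So (19) and the Cauchy–Schwarz inequality show that the integrals of $\|u^k-\tilde u^k\|$ and $\|Au^k\|$ over $\mathcal I$ are $o(1)$. Since $w^k-\hat w^k=(u^k-\tilde u^k,\beta Au^k)$ and $z_\lambda'=-A\tilde u^k$, we obtain

$$\int_{\mathcal I}\|z(t)-\hat w^k\|\,dt=o(1),\qquad\int_{\mathcal I}\|z_\lambda'(t)\|\,dt=o(1). \tag{20}$$

The function $\|Az_u\|$ is $C$-Lipschitz and has integral $o(1)$ over every unit interval in $\mathcal T$. Therefore

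$$\sup_{\mathcal T}\|Az_u\|=o(1). \tag{21}$$

*Part 3: long averages are small.* This part adapts the idea of the nonlinear ergodic theorem [16]. Let $\bar z=\ell^{-1}\int_{\mathcal I}z(t)\,dt$ and $\zeta=\hat w(\bar z)$. Then $\|\bar z\|\le1$, and both $\zeta$ and $E(\bar z)$ are bounded by $C$.

By Lemmas 1 and 2 and monotonicity, $\langle v^k-E(\bar z),\hat w^k-\zeta\rangle\ge0$. Hence, almost everywhere on $\mathcal I$,

$$\langle E(\bar z),z(t)-\zeta\rangle\le-\tfrac12\tfrac{d}{dt}\|z(t)-\zeta\|^2+C\|z(t)-\hat w^k\|.$$

Integrating and using (12) and (20), we get

$$\|E(\bar z)\|^2\le C/\ell+o(1). \tag{22}$$

Let $w^\circ$ be the projection of $\bar z$ onto $\mathcal W^*$. Since $0\in\mathcal W^*$, we have $\|w^\circ\|\le1$ and $sw^\circ\in\mathcal W^*$ for $s\in(0,1]$. By (17),

$$1-o(1)\le\|z(t)-sw^\circ\|^2\le1-2s\langle z(t),w^\circ\rangle+s^2.$$

As $s$ is arbitrary, $\langle z(t),w^\circ\rangle\le o(1)$ uniformly. Consequently,

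$$\|\bar z\|^2=\langle\bar z,\bar z-w^\circ\rangle+\langle\bar z,w^\circ\rangle\le\operatorname{dist}(\bar z,\mathcal W^*)+o(1).$$

With (16) and (22), this yields

$$\|\bar z\|^2\le\varepsilon+\kappa(\varepsilon)\sqrt{C/\ell}+o(1).$$

Choose first $\varepsilon$ and then $\ell$. We conclude that for every $\eta>0$ there is a length $\ell_\eta$ such that, for all large $n$,

$$\|\bar z\|\le\eta\quad\text{on every interval }\mathcal I\subset\mathcal T\text{ of length }\ell_\eta. \tag{23}$$

*Part 4: the multiplier is small.* For large $n$, each point of $\mathcal T$ lies in an interval as in (23). By (20), $z_\lambda$ varies by $o(1)$ on that interval. Since $\eta$ is arbitrary, $\sup_{\mathcal T}\|z_\lambda\|=o(1)$. Together with (21), this gives

$$\max_{K_1\le k\le K_n}\big(\|\lambda^k\|+\|\mu^k\|\big)=o(1). \tag{24}$$

*Part 5: a block is almost stationary near its largest norm.* By (17) and (24), some block $i$, which may depend on $n$, satisfies $\|x_i^{K_n}\|\ge m^{-1/2}-o(1)$. Put

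$$B_l=\max\{\|x_i^k\|:K_l\le k\le K_n\}.$$

These numbers lie in $[0,1]$ and are nonincreasing in $l$. Let $\nu=\lfloor\sqrt n\rfloor$. By the pigeonhole principle there is $l\ge1$ with $l+\nu\le n$ and $B_l-B_{l+\nu}=o(1)$. Choose $k^*\in[K_{l+\nu},K_n]$ with $\|x_i^{k^*}\|=B_{l+\nu}$, and put $t^*=t_{k^*}$.

Take $\eta=\frac12m^{-1/2}$ and $\mathcal I=[t^*-\ell_\eta,t^*]$. By (18), $\mathcal I\subset[t_{K_{l+1}},t_{K_n}]$ for large $n$. Thus, for almost every $t\in\mathcal I$, the index $d=d_i(k)$ lies in $[K_l,K_n]$.

Since $0\in F_i(0)$, monotonicity gives $\langle\xi_i^k,\tilde x_i^k\rangle\ge0$. So (10) and (24) imply

$$\|\tilde x_i^k\|^2+\|\xi_i^k\|^2\le\|x_i^d+A_i^\top\mu^d+e_i^k\|^2\le B_l^2+o(1). \tag{25}$$

By (7) and (24), $z_i'=-\xi_i^k+o(1)$. Using $\langle\xi_i^k,\tilde x_i^k\rangle\ge0$ again, we find

$$\tfrac{d}{dt}\|z_i\|^2\le C\|z_i-\tilde x_i^k\|+o(1).$$

Integrate from $t$ to $t^*$ and apply (20). Uniformly for $t\in\mathcal I$,

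$$\|z_i(t)\|^2\ge\|z_i(t^*)\|^2-o(1)\ge B_l^2-o(1).$$

Comparison with (25) gives

$$\|\xi_i^k\|^2\le\|z_i(t)\|^2-\|\tilde x_i^k\|^2+o(1)\le C\|z_i(t)-\tilde x_i^k\|+o(1).$$

By (20), $\int_{\mathcal I}\|\xi_i^k\|^2dt=o(1)$. Hence $z_i$ varies by $o(1)$ on $\mathcal I$, and the average over $\mathcal I$ satisfies

$$\|\bar z\|\ge\|z_i(t^*)\|-o(1)\ge m^{-1/2}-o(1).$$

This contradicts (23). ∎

We can now prove the main result.

**Theorem 2.** *Let $H,N,P$ be positive definite and satisfy (5), and let $\tau>0$ and $\gamma\in(0,2)$. Under (A1)–(A3), the sequence $\{w^k\}$ generated by (6)–(9) converges to a point of $\mathcal W^*$.*

**Proof.** Let $w_j^*$ be the projection of $w^{K_j}$ onto $\mathcal W^*$, and let $\rho_j=\|w^{K_j}-w_j^*\|$. By Theorem 1, $\rho_j$ decreases to some $\rho_\infty\ge0$. Also,

$$\|w_j^*-w_0^*\|\le\|w^{K_j}-w_0^*\|\le\rho_0.$$

Therefore every ball $\{w:\|w-w_j^*\|\le\rho_j\}$ is contained in the compact set

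$$\mathcal B=\{w:\|w-w_0^*\|\le2\rho_0\}.$$

Suppose that $\rho_\infty>0$. For $\varepsilon\in(0,1)$, consider the compact set of points $w\in\mathcal B$ with $\operatorname{dist}(w,\mathcal W^*)\ge\varepsilon\rho_\infty$. It contains $w^0$, and by Lemma 2 the continuous map $E$ does not vanish on it. Let $\kappa(\varepsilon)$ be the maximum of $\operatorname{dist}(w,\mathcal W^*)/\|E(w)\|$ over this set.

Then (16) holds for every $j$ with this one function $\kappa$. Take $n$ and $\delta$ from Lemma 4. By (A3), $\|e^k\|\le\delta\rho_\infty$ for all large $k$. Hence $\rho_{j+n}\le(1-\delta)\rho_j$ for all large $j$, which contradicts $\rho_\infty>0$.

Thus $\operatorname{dist}(w^k,\mathcal W^*)\to0$. The bounded sequence $\{w^k\}$ has a cluster point in $\mathcal W^*$, and by (13) it converges to that point. ∎

**Theorem 3.** *In the setting of Theorem 2, let $e^k=0$ for all $k$. Suppose that for some $\kappa_0>0$*

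$$\operatorname{dist}(w,\mathcal W^*)\le\kappa_0\|E(w)\|,\qquad\forall w\in\mathcal B, \tag{26}$$

*with $\mathcal B$ as above. Then there are $n\geq1$ and $\delta\in(0,1)$, depending only on $\kappa_0$ and the parameters, such that the limit $w^\infty$ satisfies*

$$\|w^k-w^\infty\|\le2(1-\delta)^{\lfloor j/n\rfloor}\operatorname{dist}(w^0,\mathcal W^*),\qquad\forall j\ge0,\ k\ge K_j. \tag{27}$$

**Proof.** Lemma 4 with $\kappa\equiv\kappa_0$ gives $\rho_{j+n}\le(1-\delta)\rho_j$ whenever $\rho_j>0$. If $\rho_j=0$, the same inequality follows from (13). For $k\ge K_j$, both $w^k$ and $w^\infty$ lie within distance $\rho_j$ of $w_j^*$. This proves (27). ∎

**Remark 3.** The set $\mathcal B$ does not depend on the delays, so neither do $\kappa_0$, $n$ and $\delta$. Condition (26) holds when the $f_i$ are affine and the $\mathcal X_i$ are polyhedral. Indeed, $E$ is then piecewise affine, and Robinson's theorem [17] gives the bound wherever $\|E(w)\|$ is sufficiently small. Enlarging $\kappa_0$ covers the rest of the bounded set $\mathcal B$.

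## IV. Results for the Usual Projection Step

Setting $P=0$ turns Step 3 into the relaxed projection onto the half-space

$$\{w:\langle v^k,w-\hat w^k\rangle\le0\}.$$

This is the type of step used in [7]–[10]. The next theorem shows that Theorem 2 fails for it, and identifies the critical exponent for the growth of the delays. We use an exactly analyzed example in place of numerical tests.

**Theorem 4.** *Let $P=0$ and $N\succ\frac14A^\top HA$.*

1. *If (A1) and (A3) hold and $k-d_i(k)=O(\sqrt k)$ for all $i$, then $\{w^k\}$ converges to a point of $\mathcal W^*$.*
2. *For every $a\in(1/2,1)$, there are a linear two-block problem with a unique primal-dual solution and a run with $\gamma=1/2$, $e^k=0$ and $k-d_i(k)=O(k^a)$ that does not converge.*

**Proof.** (1) For large $K$, the delays at the indices $K\le k<2K$ are bounded by an integer $D=O(\sqrt K)$ with $D\le K/2$. By the Cauchy–Schwarz inequality and Theorem 1,

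$$\sum_{k=K}^{2K-1}\max_i\|w^k-w^{d_i(k)}\|^2\le D^2\sum_{l\ge K/2}\|w^{l+1}-w^l\|^2=o(K).$$

Hence $s_k\to0$ along a subsequence. The iterates and errors are bounded, so Lemma 3 applies with a fixed $\rho$. By (9) and (14),

$$\gamma\max\{\varphi_k,0\}=\|v^k\|\,\|w^{k+1}-w^k\|\to0.$$

Now (15) gives $E(w^k)\to0$ along the subsequence. Thus $\{w^k\}$ has a cluster point in $\mathcal W^*$, and it converges by (13).

(2) Identify $\mathbb R^2$ with $\mathbb C$, and take

$$\mathcal X_1=\mathbb C,\quad f_1(x)=-\mathrm ix,\quad A_1=0,\qquad\mathcal X_2=\mathbb R,\quad f_2=0,\quad A_2=1,\qquad b=0.$$

Then $\mathcal W^*=\{0\}$. Let $N=I$ and $H=\tau=1$. Start from $x_1^0=1$ and $x_2^0=\lambda^0=0$, and let $d_2(k)=k$. The second block and the multiplier remain zero.

Write $x_1^k=|x_1^k|\exp(\mathrm i\theta_k)$, with $\theta_0=0$. For $d=d_1(k)$, (10) gives

$$\tilde x_1^k=x_1^d/(1-\mathrm i),\qquad\xi_1^k=-\mathrm i\tilde x_1^k.$$

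These two vectors are orthogonal, with arguments $\theta_d+\pi/4$ and $\theta_d-\pi/4$. Put $\eta_k=\theta_d+\pi/4-\theta_k$. Then

$$\varphi_k=|x_1^k|\,|\xi_1^k|\sin\eta_k.$$

If $0<\eta_k\le\pi/4$, Step 3 halves the component of $x_1^k$ along $\xi_1^k$. Therefore

$$|x_1^{k+1}|^2=\big(1-\tfrac34\sin^2\eta_k\big)|x_1^k|^2,\qquad\theta_{k+1}-\theta_k=\eta_k-\arctan\big(\tfrac12\tan\eta_k\big). \tag{28}$$

With $s=\tan\eta_k\in(0,1]$, we have $\tan(\theta_{k+1}-\theta_k)=s/(2+s^2)\ge s/3$. Concavity of $\arctan$ on $[0,\infty)$ now gives

$$\eta_k/3\le\theta_{k+1}-\theta_k\le\eta_k/2. \tag{29}$$

Let $h_k=\frac\pi4(k+1)^{-a}$. Choose $d_1(k)$ as the least $d\in\{0,\dots,k\}$ with

$$\theta_d+\pi/4-\theta_k\ge h_k.$$

The value $d=k$ is always admissible. By induction, the angles $\theta_k$ increase and $h_k\le\eta_k\le\pi/4$, so (28) and (29) hold at every step. For $d=d_1(k)$,

$$\pi/4\ge\theta_k-\theta_d\ge(k-d)h_k/3.$$

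Hence $k-d_1(k)\le3(k+1)^a$, and in particular $d_1(k)/k\to1$.

For large $k$, we thus have $d\ge1$ and $h_{d-1}\le\frac32h_k$. Minimality of $d$ and (29) give

$$\eta_k<h_k+\theta_d-\theta_{d-1}\le h_k+\tfrac12\eta_{d-1},\qquad\text{so}\qquad\frac{\eta_k}{h_k}\le1+\frac34\,\frac{\eta_{d-1}}{h_{d-1}}.$$

By induction, $\eta_k/h_k$ is bounded. Since $a>1/2$, it follows that $\sum_k\eta_k^2<\infty$. By (28), $|x_1^k|$ tends to a positive limit.

Since $a<1$, (29) gives $\theta_k\to\infty$, while $\theta_{k+1}-\theta_k\to0$. The cluster points of $\{x_1^k\}$ therefore fill a circle of positive radius. ∎

On the same problem and with the same delays, every $P\succ0$ satisfying (5) restores convergence, by Theorem 2.

## V. Conclusion

When a primal-dual solution exists and (5) holds, the proximal parallel descent method extends to totally asynchronous updates with vanishing errors. The quadratic term that separates its step size from the usual projection step is what permits arbitrary delays. Without that term, the critical exponent for the growth of the delays is $1/2$.

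The proof of Theorem 2 uses finite dimension, and the constants in Theorem 3 are not explicit. We leave open an extension to Hilbert spaces and the dependence of the rate on the error-bound constant.
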